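# Nonlinear censored regression using synthetic data: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delecroix, Lopez and Patilea (2006) proved consistency, an i.i.d. representation and asymptotic normality for nonlinear least squares estimators computed from synthetic responses. A short proof of these results is given. When the uncensored data are placed in the filtration, a weighted sum of synthetic responses is exactly its uncensored counterpart, plus a martingale, minus one term due to the largest observation. A single variance calculation then gives the representation for the whole Fan–Gijbels family. No limit theorem for Kaplan–Meier integrals is used. The original identifiability, continuity, support, smoothness and second moment assumptions are kept, and the additional tail condition is removed.

**Key words:** asymptotic normality, martingale, nonlinear regression, redistribution to the right, right censoring, synthetic data.

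**MSC:** 62N02, 62J02, 62F12

## 1 Introduction

Consider the regression model
$$E[Y\mid X]=f(\theta_0,X),\qquad \theta_0\in\Theta\subset\mathbb R^k,$$
with $f$ known. The data are $n$ independent copies of $(X,T,\delta)$, where $T=Y\wedge C$, $\delta=\mathbf 1_{\{Y\le C\}}$ and $C$ is a censoring time. Koul, Susarla and Van Ryzin (1981), Leurgans (1987) and Fan and Gijbels (1994) replace $Y$ by a synthetic response, to which least squares can be applied. These responses involve the reciprocal of a Kaplan–Meier estimator. They are therefore dependent, and unstable in the right tail.

The linear model was studied by Zhou (1992) and by Lai, Ying and Zheng (1995). The nonlinear model is the subject of Delecroix, Lopez and Patilea (2006), hereafter DLP, whose main result is their Theorem 4. Their proof reduces the problem to the strong law and the i.i.d. representation of Stute (1993, 1996) for Kaplan–Meier integrals. It also uses a theorem of Csörgő (1996), and bounds four remainders by weighted empirical process inequalities. It requires that
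$$E\big[\,|Y|\,(1-H(Y))^{-1/2-\varepsilon}\big]<\infty\quad\text{for some }\varepsilon>0, \tag{1.1}$$
where $H$ is the distribution function of $T$. Lopez (2008) works under a condition of the same kind. Akritas (2000) gave a martingale proof of the central limit theorem for Kaplan–Meier integrals that needs only a second moment. That theorem has no covariates, and does not address DLP's four remainders.

This paper proves DLP's theorem directly, and without (1.1). The proof consists of an exact identity, a third moment bound and a variance calculation. It treats all the transformations together and needs no truncation of the right tail. The probabilistic results quoted are the isometry for counting process martingales and, for i.i.d. variables, the law of large numbers, the Glivenko–Cantelli theorem and the central limit theorem.

Several of the ideas come from earlier work. The identity expresses Efron's (1967) redistribution to the right. Its version for a known censoring law goes back to Robins and Rotnitzky (1992). Zhao and Tsiatis (1997) and Bang and Tsiatis (2000) used a filtration containing the uncensored data to expand Kaplan–Meier weighted means, on a time interval where the true weights are bounded. See Overgaard (2024) for regression in that setting. The moment bound is a variant of Yang's (1992) factorization of the ratio of a survival function to its estimator into a martingale and a bounded process. Conditional moments of estimated weights were already used by Koul, Susarla and Van Ryzin (1981). What is added here is an exact form of the expansion with predictable integrands, whose error can be bounded in mean square over the whole support.

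Section 2 defines the estimators and section 3 gives the representation of synthetic sums. Consistency and asymptotic normality are stated in sections 4 and 5, with DLP's numbering. Section 6 concludes, and the remaining proofs are in the appendix.

## 2 Model and estimator

Let $F$ and $G$ be the distribution functions of $Y$ and $C$, and let $\tau_L=\inf\{t:L(t)=1\}$. As in DLP, $F$ and $G$ are continuous and $0<\tau_H=\tau_F=:\tau\le\infty$. Almost surely, the $T_i$ are then distinct and all $Y_i<\tau$. The identifiability conditions are

- **I1.** $Y$ and $C$ are independent;
- **I2.** $\mathbb P(Y\le C\mid X,Y)=\mathbb P(Y\le C\mid Y)$;

or the stronger condition

- **I2′.** $C$ is independent of $(X,Y)$.

DLP formulate their results for $T>0$, and the same convention is used here. It is removed at the end of the appendix.

On $(-\infty,\tau)$ put $w=1/(1-G)$ and $\Lambda=\log w$, so that $dw=w\,d\Lambda$. Let
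$$I_i(s)=\mathbf 1_{\{T_i\ge s\}},\qquad m(s)=\sum_{i=1}^n I_i(s)-1 .$$
For a subject at risk at time $s$, $m(s)$ is the number of other subjects at risk. If $\hat G$ is the Kaplan–Meier estimator of $G$, then
$$\hat w(s):=\frac1{1-\hat G(s-)}=\prod_{j:\,T_j<s,\ \delta_j=0}\Big(1+\frac1{m(T_j)}\Big),\qquad s\le \max_iT_i. \tag{2.1}$$
Keep $\hat w$ constant after $\max_iT_i$.

Fix $\alpha\in\mathbb R$. For $v=w$ or $v=\hat w$, define
$$Y_i(v)=(1+\alpha)\int_0^{T_i}v(t)\,dt-\alpha\,\delta_iT_i\,v(T_i), \tag{2.2}$$
and put $Y_i^*=Y_i(w)$, $\hat Y_i^*=Y_i(\hat w)$. For $\alpha=-1$, $Y_i^*$ is the response $Y^*_{i,KSV}$ of Koul, Susarla and Van Ryzin. For $\alpha=0$ it is Leurgans' response $Y^*_{i,L}$. The estimator $\hat\theta_\alpha$ is a minimizer over $\Theta$ of
$$Q_n(\theta)=\frac1n\sum_{i=1}^n\big(\hat Y_i^*-f(\theta,X_i)\big)^2 .$$

Under I1 and I2, $E[\delta\mid X,Y]=1/w(Y)$. Hence, for nonnegative or integrable $\phi$,
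$$E[\delta\, w(T)\phi(X,T)]=E[\phi(X,Y)]. \tag{2.3}$$
In particular $E[Y^{*2}_{KSV}]=E[Y^2w(Y)]$. Under I2′ one also has $E[w(t)\mathbf 1_{\{T>t\}}\mid X,Y]=\mathbf 1_{\{Y>t\}}$ for $t<\tau$. Thus $E[Y^*\mid X]=E[Y\mid X]$ for every $\alpha$ under I2′, and for $\alpha=-1$ under I1 and I2.

## 3 A martingale for synthetic data

Let
$$N_j(t)=\mathbf 1_{\{T_j\le t,\ \delta_j=0\}},\qquad dM_j=dN_j-I_j\,d\Lambda .$$
Use the filtration generated by the $N_j$ and by all the pairs $(X_i,Y_i)$, the latter being known from the start. Under I2′ the $M_j$ are martingales, and the $N_j$ have continuous compensators and no common jumps.

The standard isometry (Andersen, Borgan, Gill and Keiding, 1993, sections II.3–II.4) reads as follows. For predictable $h_j$, $E\int h_j^2\,dN_j=E\int h_j^2I_j\,d\Lambda$. When these quantities are finite, each $\int h_j\,dM_j$ is centered and
$$E\Big[\Big(\sum_j\int h_j\,dM_j\Big)^2\Big]=\sum_jE\int h_j^2I_j\,d\Lambda. \tag{3.1}$$

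For a measurable real function $g$, define
$$U_i(s)=g(X_i)\{Y_i-(1+\alpha)s\},\qquad D_j(s)=\frac1{m(s)\vee1}\sum_{i=1}^nI_i(s)\{U_i(s)-U_j(s)\}.$$
These processes, like $m$ and $\hat w$, are adapted and left-continuous, hence predictable.

**Lemma 1** *Almost surely,*
$$g(X_j)(Y_j^*-Y_j)=-\int wU_j\,dM_j, \tag{3.2}$$
$$\sum_{j}g(X_j)(\hat Y_j^*-Y_j)=\sum_j\int\hat wD_j\,dM_j-B_n, \tag{3.3}$$
*where $B_n=\sum_j\int\mathbf 1_{\{m=0\}}\hat wU_j\,dN_j$.*

**Proof.** Both weights satisfy $v(t)=1+\int_{s<t}dv(s)$. By Fubini's theorem,
$$Y_i(v)=(1+\alpha-\alpha\delta_i)\,T_i\,v(T_i)-(1+\alpha)\int_{s<T_i}s\,dv(s).$$
Checking $\delta_i=0$ and $\delta_i=1$ shows that $(1+\alpha-\alpha\delta_i)T_i=Y_i-(1-\delta_i)\{Y_i-(1+\alpha)T_i\}$. Therefore
$$g(X_i)\{Y_i(v)-Y_i\}=\int_{s<T_i}U_i\,dv-(1-\delta_i)U_i(T_i)v(T_i).$$
For $v=w$ this is (3.2).

The measure $d\hat w$ has mass $\hat w(T_j)/m(T_j)$ at each censored $T_j<\max_iT_i$. Take $v=\hat w$, sum over $i$ and collect the terms belonging to each censored $T_j$. If $T_j$ is not the largest observation, they add up to
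$$\hat w(T_j)\Big\{\frac1{m(T_j)}\sum_{i:\,T_i>T_j}U_i(T_j)-U_j(T_j)\Big\}=\hat w(T_j)D_j(T_j).$$
The largest observation has $D_j(T_j)=0$ and contributes $-B_n$. The total is thus $\sum_j\int\hat wD_j\,dN_j-B_n$. Finally $\sum_jI_jD_j=0$ by antisymmetry, so the $dN_j$ may be replaced by the $dM_j$. ∎

In (3.3), a censored subject exchanges its own $U_j$ for the average over the other subjects at risk. The i.i.d. representation results from replacing that average by its expectation, and $\hat w$ by $w$. Put
$$u(s)=E[U_1(s)\mid Y_1\ge s],\qquad \zeta_i=\int wu\,dM_i .$$

**Lemma 2** *Assume I2′, or assume I1, I2 and $\alpha=-1$. If $E[g(X)^2Y^2w(Y)]<\infty$, the $\zeta_i$ are i.i.d., centered and square integrable, and*
$$\frac1n\sum_{i=1}^ng(X_i)(\hat Y_i^*-Y_i^*)=\frac1n\sum_{i=1}^n\zeta_i+R_n,\qquad nE[R_n^2]\to0 .$$

The proof is in the appendix. For vector valued $g$, the definitions and the lemma apply to each component.

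## 4 Consistency

A function $\psi(\theta,x)$ has property (P) if
$$|\psi(\theta_1,X)-\psi(\theta_2,X)|\le\Phi(X)\|\theta_1-\theta_2\|^a\quad\text{for all }\theta_1,\theta_2\in\Theta,$$
for some $a>0$ and some $\Phi$ with $E[\Phi(X)^2]<\infty$. The assumptions are those of DLP.

**Assumption 1** *$\Theta$ is compact, and $\theta_0$ is its only element such that $E[Y\mid X]=f(\theta_0,X)$ almost surely. The function $f$ has property (P), and $E[f(\theta_0,X)^2]<\infty$.*

**Assumption 2** *$Y^*_{KSV}$ and $Y^*_L$ are square integrable.*

**Assumption 3** *$F$ and $G$ are continuous and $0<\tau_H=\tau_F\le\infty$. Conditions I1 and I2 hold if $\alpha=-1$, and I2′ holds otherwise.*

DLP print the exceptional value as $\alpha=1$. Their section 2 shows that the case of Koul, Susarla and Van Ryzin, $\alpha=-1$, is meant.

**Theorem 3** *If Assumptions 1 to 3 hold, $\hat\theta_\alpha$ converges to $\theta_0$ in probability.*

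## 5 Asymptotic normality

**Assumption 4** *The components of $\nabla_\theta f(\theta,\cdot)$ and $\nabla^2_\theta f(\theta,\cdot)$ are bounded and have property (P).*

DLP also list $E[Y_{KSV}^{*2}]<\infty$ here, which is part of Assumption 2. Take $g=\nabla_\theta f(\theta_0,\cdot)$ in section 3, and set
$$\Omega=E[g(X)g(X)'],\qquad \xi_i=g(X_i)\{Y_i^*-f(\theta_0,X_i)\}+\zeta_i .$$

Some further notation is needed, only to recover the form in which DLP state the result. With $\tilde H^0(s)=\mathbb P(T\le s,\delta=0)$, let
$$\gamma_1^\phi(y)=\frac{E[\delta w(T)\phi(X,T)\mathbf 1_{\{T>y\}}]}{1-H(y)},\qquad \gamma_2^\phi(y)=\int_{s<y}\frac{\gamma_1^\phi(s)}{1-H(s)}\,d\tilde H^0(s),$$
$$\eta_i^\phi=\delta_iw(T_i)\phi(X_i,T_i)+(1-\delta_i)\gamma_1^\phi(T_i)-\gamma_2^\phi(T_i).$$
Let $K(t)=E[g(X)\mathbf 1_{\{Y>t\}}]$, $\phi_0(x,y)=yg(x)$, $\tilde\phi_0(y)=\int_0^yK(t)(1-F(t))^{-1}dt$, and
$$\Psi_i=g(X_i)Y^*_{i,L}+\eta_i^{\tilde\phi_0}-E\big[\eta_i^{\tilde\phi_0}\big]+\int_0^\tau\frac{\mathbf 1_{\{T_i\le y\}}-H(y)}{1-H(y)}K(y)\,dy .$$

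**Theorem 4** *Let Assumptions 1 to 4 hold, with $\theta_0$ interior to $\Theta$ and $\Omega$ invertible. Then the $\xi_i$ are i.i.d., centered and square integrable, and*
$$\hat\theta_\alpha-\theta_0=\Omega^{-1}\frac1n\sum_{i=1}^n\xi_i+o_P(n^{-1/2}). \tag{5.1}$$
*Moreover,*
$$\xi_i=-\alpha\,\eta_i^{\phi_0}+(1+\alpha)\Psi_i-f(\theta_0,X_i)\,g(X_i). \tag{5.2}$$

The ordinary central limit theorem now gives the limit law.

**Corollary 5** *Under the assumptions of Theorem 4, with $\Sigma_\alpha=E[\xi_1\xi_1']$,*
$$\sqrt n\,(\hat\theta_\alpha-\theta_0)\Longrightarrow\mathcal N\big(0,\Omega^{-1}\Sigma_\alpha\Omega^{-1}\big).$$

Equations (5.1) and (5.2) are DLP's formula (5.4) with its misprints corrected. The working paper prints $\alpha$ for $-\alpha$, and omits the factor $g(X_i)$ in $\Psi_i$ and in the corollary. Its proof uses the forms given here. It also prints $\delta=0$ for $\delta=1$ in the measure $\tilde H^{11}$ that enters $\gamma_1^\phi$ and $\gamma_2^\phi$. The invertibility of $\Omega$ is implicit there.

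Removing (1.1) enlarges the scope of the theorem. Let $Y$ be uniform on $(0,1)$ and $1-G(t)=(1-t)\{1-\frac12\log(1-t)\}^2$. Then $\int_0^1w(t)\,dt=2$, so Assumption 2 holds, while (1.1) fails for every $\varepsilon>0$.

## 6 Conclusion

The linearization error of a synthetic sum comes from replacing an average over the risk set by its mean and an estimated weight by the true one, and from the largest observation. At a fixed time, each of these errors tends to zero in mean square. After normalization, the mean squares are bounded by an absolute constant, even when only one subject remains at risk. Dominated convergence thus does the work of the tail estimates in the earlier proof, and no tail condition beyond the second moments is needed.

## A Appendix

Define quantities that leave out the first subject:
$$m_1(s)=\sum_{i\ge2}I_i(s),\qquad \rho_1(s)=\frac1{w(s)}\prod_{j\ge2:\ T_j<s,\ \delta_j=0}\Big(1+\frac1{m_1(T_j)}\Big).$$
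They are independent of that subject. With $\rho=\hat w/w$, (2.1) gives
$$m(s)=m_1(s)\quad\text{and}\quad\rho(s)=\rho_1(s)\qquad\text{on }\{T_1\ge s\}. \tag{A.1}$$

**Lemma A.1** *Under I1, for every $s<\tau$,*
$$e_n(s):=E\Big[(1-\rho_1(s))^2+\frac{1+\rho_1(s)^2}{m_1(s)\vee1}\Big]$$
*satisfies $e_n(s)\le9$ and $e_n(s)\to0$.*

**Proof.** The covariates play no role here, so I1 suffices for the martingale property. Let
$$L(t)=e^{-3\Lambda(t)}\prod_{j\ge2:\ T_j\le t,\ \delta_j=0}\Big(1+\frac3{m_1(T_j)}\Big).$$
This process starts at $1$ and is bounded by $4^n$. Since $\sum_{j\ge2}I_j/(m_1\vee1)\le1$,
$$dL(t)=3L(t-)\Big\{\sum_{j\ge2}\frac{dN_j(t)}{m_1(t)\vee1}-d\Lambda(t)\Big\}\le3L(t-)\sum_{j\ge2}\frac{dM_j(t)}{m_1(t)\vee1}.$$
Hence $E[L(s)]\le1$. The numbers $m_1(T_j)$, $j\ge2$, are distinct elements of $\{1,\dots,n-1\}$, and $(1+1/l)^3\ge1+3/l$. Therefore
$$\frac{\rho_1(s)^3}{L(s)}\le\prod_{l=1}^{n-1}\frac{(1+1/l)^3}{1+3/l}=\frac{6n^2}{(n+1)(n+2)}\le6,$$
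and $E[\rho_1(s)^3]\le6$. The variable whose mean is $e_n(s)$ is at most $2(1+\rho_1(s)^2)$. It is thus uniformly integrable in $n$, and $e_n(s)\le2(1+6^{2/3})<9$.

It remains to show that this variable tends to zero almost surely. Since $H(s)<1$, the Glivenko–Cantelli theorem gives $m_1(s)\to\infty$, and $n\log(1+1/m_1(t))\to1/(1-H(t))$ uniformly in $t\le s$. By the law of large numbers,
$$\log\{w(s)\rho_1(s)\}\to E\Big[\frac{(1-\delta)\mathbf 1_{\{T<s\}}}{1-H(T)}\Big]=\int_{t<s}\frac{dG(t)}{1-G(t)}=\log w(s).$$
So $\rho_1(s)\to1$. ∎

**Proof of Theorem 3.** Let $\mu$ be the signed measure with density $(1+\alpha)w$ on $(0,T_1)$ and an atom of mass $-\alpha Y^*_{1,KSV}$ at $T_1$. It depends only on the first subject, and its total variation $Z$ is square integrable by Assumption 2. By (2.2) and (A.1), $\hat Y_1^*-Y_1^*=\int(\rho_1-1)\,d\mu$. The Cauchy–Schwarz inequality and independence give
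$$E[(\hat Y_1^*-Y_1^*)^2]\le E\Big[Z\int e_n\,d|\mu|\Big].$$
This tends to zero by Lemma A.1 and dominated convergence. Writing $\|b\|_n^2=n^{-1}\sum_ib_i^2$, it follows that
$$\|\hat Y^*-Y^*\|_n=o_P(1). \tag{A.2}$$

By (A.2), the triangle inequality and the law of large numbers, $Q_n(\theta)$ converges in probability to
$$Q(\theta)=E[(Y^*-f(\theta,X))^2]=Q(\theta_0)+E[(f(\theta,X)-f(\theta_0,X))^2].$$
By (P), $Q_n^{1/2}$ and $Q^{1/2}$ are Hölder continuous, with constants $\|\Phi\|_n=O_P(1)$ and $E[\Phi(X)^2]^{1/2}$. A finite net of $\Theta$ then shows that the convergence is uniform. The limit is continuous on a compact set and has the unique minimizer $\theta_0$, so $\hat\theta_\alpha\to\theta_0$ in probability. ∎

**Proof of Lemma 2.** It suffices to work under I2′. Indeed, when $\alpha=-1$, the $\zeta_i$ and $R_n$ are functions of the triples $(T_i,\delta_i,\delta_iX_i)$. By I1 and (2.3), the law of such a triple is determined by $G$ and the law of $(X,Y)$. It is therefore unchanged if $C$ is taken independent of $(X,Y)$, and so are $w$ and $u$.

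Let $\sigma^2(s)=E[U_1(s)^2\mid Y_1\ge s]$, and consider the measure
$$\nu(ds)=w(s)^2\sigma^2(s)(1-H(s))\,d\Lambda(s)=E\big[U_1(s)^2\mathbf 1_{\{Y_1\ge s\}}\big]\,dw(s).$$
For $0\le s\le Y$ one has $|Y-(1+\alpha)s|\le(1\vee|\alpha|)Y$. Hence
$$\nu(\mathbb R)\le(1\vee\alpha^2)\,E[g(X)^2Y^2w(Y)]<\infty. \tag{A.3}$$
Since $u^2\le\sigma^2$, (3.1) shows that $\zeta_1$ is centered and $E[\zeta_1^2]\le\nu(\mathbb R)$.

Put $V_j=U_j-u$. Subtracting (3.2) from (3.3) gives
$$nR_n=A_n-B_n,\qquad A_n=\sum_j\int w\Delta_j\,dM_j,\qquad\Delta_j=\rho D_j+V_j .$$
Only the largest observation can contribute to $B_n$, so $B_n^2=\sum_j\int\mathbf 1_{\{m=0\}}\hat w^2U_j^2\,dN_j$. By the isometry and symmetry,
$$\frac{E[A_n^2]+E[B_n^2]}n=\int w^2\,E\big[I_1\{\Delta_1^2+\mathbf 1_{\{m=0\}}\rho^2U_1^2\}\big]\,d\Lambda, \tag{A.4}$$
provided the right side is finite, which is shown next.

Fix $s<\tau$ and condition on the variables $(T_i\wedge s,\ \delta_i\mathbf 1_{\{T_i<s\}})$, $1\le i\le n$. They determine the set at risk at $s$, as well as $m(s)$ and $\rho(s)$. The subjects remain independent. For a subject at risk, the conditioning event is $\{Y_i\ge s,\ C_i\ge s\}$. By I2′, its $U_i(s)$ has conditional mean $u(s)$ and second moment $\sigma^2(s)$. Its $V_i(s)$ is thus centered, with variance at most $\sigma^2(s)$. On $\{T_1\ge s\}$ there are two cases.

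- If $m\ge1$, then
$$\Delta_1=(1-\rho)V_1+\frac\rho m\sum_{i\ge2}I_iV_i .$$
The expression in braces in (A.4) has conditional mean at most $\sigma^2\{(1-\rho)^2+\rho^2/m\}$.
- If $m=0$, then $\Delta_1=V_1$, and that conditional mean is at most $\sigma^2(1+\rho^2)$.

By (A.1), the expectation inside the integral in (A.4) is therefore at most $\sigma^2(s)(1-H(s))e_n(s)$. Consequently
$$nE[R_n^2]\le2\int e_n\,d\nu .$$
The right side is finite and tends to zero, by Lemma A.1, (A.3) and dominated convergence. ∎

**Proof of Theorem 4.** Let $S_n=-\frac12\nabla_\theta Q_n$ and $J_n=\frac12\nabla_\theta^2Q_n$. Since $g$ is bounded and $E[Y^2w(Y)]<\infty$, Lemma 2 applies and gives
$$S_n(\theta_0)=\frac1n\sum_ig(X_i)\{\hat Y_i^*-f(\theta_0,X_i)\}=\frac1n\sum_i\xi_i+o_P(n^{-1/2}).$$
The $\xi_i$ are square integrable, and centered because $E[Y^*\mid X]=f(\theta_0,X)$. In particular $S_n(\theta_0)=O_P(n^{-1/2})$. Next,
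$$J_n(\theta)=\frac1n\sum_i\Big[\nabla_\theta f(\theta,X_i)\nabla_\theta f(\theta,X_i)'-\{\hat Y_i^*-f(\theta,X_i)\}\nabla_\theta^2f(\theta,X_i)\Big].$$
By (A.2) and the law of large numbers, $J_n(\theta_0)\to\Omega$ in probability. In the norm $\|\cdot\|_n$, every factor in this display is $O_P(1)$ at $\theta_0$ and, by (P), is Hölder continuous in $\theta$ with an $O_P(1)$ constant.

With probability tending to one, $\hat\theta_\alpha$ lies in an open ball centered at $\theta_0$ and contained in $\Theta$. Then $S_n(\hat\theta_\alpha)=0$, so
$$S_n(\theta_0)=\bar J_n(\hat\theta_\alpha-\theta_0),\qquad\bar J_n=\int_0^1J_n\big(\theta_0+t(\hat\theta_\alpha-\theta_0)\big)\,dt .$$
The Cauchy–Schwarz inequality and Theorem 3 give $\bar J_n\to\Omega$ in probability. This proves (5.1).

Formula (5.2) is a change of notation. Both sides are affine in $\alpha$, so it suffices to check $\alpha=-1$ and $\alpha=0$. From (2.3) and $d\tilde H^0=(1-H)\,d\Lambda$,
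$$\gamma_1^\phi(s)=w(s)E[\phi(X,Y)\mid Y>s],\qquad\eta_i^\phi=\delta_iw(T_i)\phi(X_i,T_i)+\int\gamma_1^\phi\,dM_i .$$
For $\alpha=-1$, $\gamma_1^{\phi_0}=wu$. Thus $\eta_i^{\phi_0}=g(X_i)Y^*_{i,KSV}+\zeta_i$, as required.

For $\alpha=0$, note that $K$ is integrable on $(0,\tau)$, since $g$ is bounded and $E[Y]<\infty$. Fubini's theorem gives
$$E[\tilde\phi_0(Y)-\tilde\phi_0(s)\mid Y>s]=\frac1{1-F(s)}\int_s^\tau K(t)\,dt=u(s).$$
So $\gamma_1^{\tilde\phi_0}=w\tilde\phi_0+wu$, and an integration by parts yields
$$\eta_i^{\tilde\phi_0}=w(T_i)\tilde\phi_0(T_i)-\int_0^{T_i}\tilde\phi_0\,dw+\zeta_i=\int_0^{T_i}\frac{K(t)}{1-H(t)}\,dt+\zeta_i .$$
The mean of this variable is $\int_0^\tau K(t)\,dt$. The last term of $\Psi_i$ equals
$$\int_0^\tau K(t)\,dt-\int_0^{T_i}\frac{K(t)}{1-H(t)}\,dt.$$
Hence $\Psi_i=g(X_i)Y^*_{i,L}+\zeta_i$, as required. ∎

**Responses of arbitrary sign.** Theorem 3, (5.1) and Corollary 5 also hold without the convention $T>0$. The integral in (2.2) is then replaced by Leurgans' general expression $T_i+\int_{-\infty}^{T_i}(v(t)-1)\,dt$. Lemmas 1 and A.1 and their proofs are unchanged, and only (A.2) and the finiteness of $\nu$ need attention.

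Since $Y_L^*$ is finite and $\tau>0$, $c=\int_{-\infty}^0(w-1)\,dt$ is finite. On $\{T<0\}$, $|Y_L^*-T|\le c$. By Assumption 2, the negative parts $C^-\le T^-$ are therefore square integrable. For $s\le Y$ one has $|s|\le|Y|+s^-$, and
$$\int_{-\infty}^0s^2\,dw(s)\le w(0)^2E[(C^-)^2]<\infty .$$
Thus $\nu$ is finite when $g$ is bounded.

The proof of (A.2) covers everything except the part of the integral over $t<0$. For every $i$, that part is at most $|1+\alpha|\int_{-\infty}^0|\hat w-w|\,dt$ in absolute value. On each interval $[-b,0]$, $\hat w\to w$ boundedly, almost surely, by the last step of Lemma A.1 and monotonicity.

For $t<-b$, let $\hat H$ be the empirical distribution function of the $T_i$. Almost surely $\hat H(0)\to H(0)<1$, and (2.1) gives $0\le\hat w(t)-1\le\hat H(t)/(1-\hat H(0))$. By the law of large numbers,
$$\limsup_n\int_{-\infty}^0|\hat w-w|\,dt\le\frac{E[(T+b)^-]}{1-H(0)}+\int_{-\infty}^{-b}(w-1)\,dt\quad\text{almost surely}.$$
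Letting $b\to\infty$ proves (A.2). ∎
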